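# Multilevel Optimization: Sharp Thresholds for the Coarse Correction Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multilevel optimization methods call their coarse model when the restricted gradient retains a fraction $\kappa$ of the gradient norm. We ask for which $\kappa$ this happens often enough to accelerate gradient descent, and show that the answer is set by the line search. With normalized transfer operators and Wolfe constants $c_1,c_2$, the sharp threshold is $\kappa^2=c_1$ for elliptic problems. For smoothing operators with exact coarse corrections, it is $\kappa^2=(1-c_2)/2$. Below the threshold, the two level method needs a number of iterations at most logarithmic in the grid size, also for nonquadratic objectives. Above it, the coarse model may never be called. For the Poisson problem with common backtracking parameters and large $\kappa$, it is called at most once, whatever the starting point.

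## 1. Introduction

We study two level methods for the problem

$$
\min_{y\in\mathbb R^n} f(y),\qquad f\in C^2(\mathbb R^n),\qquad 0\prec\mu I\preceq\nabla^2f\preceq LI. \tag{1.1}
$$

Each iteration is either a gradient step on the fine grid or a correction computed from a coarse model, such as that of Nash [13]. The choice is made by the *coarse correction condition*

$$
\|R\nabla f(y_k)\|\ge\kappa\|\nabla f(y_k)\|, \tag{1.2}
$$

where $R$ restricts to the coarse grid.

Vanmaele, Elshiaty and Petra [20] prove that this method converges linearly. They use (1.2) to show that each coarse correction gives sufficient decrease. Their rate is never better than the one guaranteed for fine steps alone, so it allows order $h^{-2}$ iterations for the Poisson problem with mesh width $h$.

A better rate requires knowing that the condition becomes true when a coarse correction is needed. One expects this, because gradient steps should smooth the residual. However, a line search also selects long steps that sustain oscillatory components. We therefore ask: *for which $\kappa$ does gradient descent with line search hand control to the coarse model?*

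**Related work.** Condition (1.2) goes back to [8, 21]. Ho, Kočvara and Parpas [9] note a trade-off in choosing $\kappa$, and relate the local effect of a Newton-type coarse correction to the smoothness of the residual. Recent analyses with conditions of this type cover Bregman [5], Riemannian [16] and regularized Newton methods [19]. Their worst-case rates are those of the corresponding single level methods. Mesh independent rates are known when the levels are visited on a prescribed schedule, for linear [2, 6] and convex problems [3, 18]. We know of no earlier global bound that is nearly mesh independent under (1.2), or of a threshold linking $\kappa$ to the line search.

Steepest descent is tested numerically as a smoother in [10]. Our lower bounds use the spectral measure approach of Akaike [1] and Forsythe [7]. For relaxed steepest descent, see [17].

**Contribution and organization.** Section 2 describes the method and two constants $\mu\le\sigma\le\ell\le L$, which measure the curvature left to the fine grid. Section 3 proves the following bounds on the number of iterations that halve the optimality gap.

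| Condition | Coarse correction | Iterations |
|---|---|---|
| $\kappa^2<c_1$ | geometric (Nash) | $O\big((L/\sigma)^2\log(e\sigma/\mu)\big)$ |
| $\kappa^2<(1-c_2)/2$ | Galerkin | $O(\ell/\mu)$ |
| both | Galerkin | $O\big((\ell/\sigma)^2\log(e\sigma/\mu)\big)$ |

Neither the squares nor the logarithms can be removed. For the Poisson problem, the first row replaces $h^{-2}$ by $\log(1/h)$. Section 4 shows that both thresholds are sharp on standard grids. It also shows that the failure for large $\kappa$ occurs with random data and with almost every starting point. Longer proofs are in the Appendix.

**Basic notation.** Norms are Euclidean or spectral, and $\preceq$ is the Loewner order. With $y_*=\arg\min f$, we set $E(y)=f(y)-f(y_*)$, $E_k=E(y_k)$ and $r_k=\nabla f(y_k)$. An *averaged Hessian* is the mean of a Hessian over a line segment.

## 2. Multilevel Optimization

**Two level optimization.** Let $P\in\mathbb R^{n\times N}$ have rank $N<n$, and let $R=P^\top$. Scaling $R$ in (1.2) amounts to scaling $\kappa$, so we normalize to $\|P\|\le1$ and take $\kappa\in(0,1)$.

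> **Algorithm 1** [9, 20, 21]. Choose $y_0$. For $k=0,1,\dots$:
>
> 1. If $r_k=0$, stop and regard the sequence as constant from here on.
> 2. If (1.2) holds, obtain $y_{k+1}$ by a coarse correction.
> 3. Otherwise take the fine step $y_{k+1}=y_k-\alpha_kr_k$.

The version in [20] also requires $\|Rr_k\|>\epsilon$ for a coarse correction. The two versions agree as long as $\|r_k\|>\epsilon/\kappa$.

**Line search.** Unless stated otherwise, a step $\alpha$ along a direction $v$ satisfies the Wolfe conditions

$$
f(y+\alpha v)\le f(y)+c_1\alpha\langle\nabla f(y),v\rangle, \tag{2.1}
$$

$$
\langle\nabla f(y+\alpha v),v\rangle\ge c_2\langle\nabla f(y),v\rangle, \tag{2.2}
$$

with $0<c_1<1/2$ and $c_1<c_2<1$. By (2.2), every fine step has $\alpha_k\ge(1-c_2)/L$. For a fine step on a quadratic with Hessian $A$, the two conditions read

$$
1-c_2\le\alpha_km_k\le2(1-c_1),\qquad m_k:=\frac{\langle r_k,Ar_k\rangle}{\|r_k\|^2}. \tag{2.3}
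$$

On quadratics we also admit $(c_1,c_2)=(1/2,0)$, which is exact line search.

**Coarse models.** Let $g:\mathbb R^N\to\mathbb R$ be a coarse objective, and put $x_k=Ry_k$. The *geometric correction* computes the minimizer $x_k^+$ of Nash's model

$$
\psi_k(x)=g(x)+\langle Rr_k-\nabla g(x_k),\,x-x_k\rangle
$$

and performs a line search along $P(x_k^+-x_k)$.

The *Galerkin correction* sets $y_{k+1}$ to the minimizer of $f$ on $y_k+\operatorname{ran}P$, so that $Rr_{k+1}=0$. For quadratic $f$, it is the unit step of the algebraic model in [9]. It is then also the geometric correction with $g=f\circ P$ and unit step.

**Two-grid constants.** Put $S=(I-PR)^{1/2}$. Then

$$
\langle v,w\rangle=\langle Rv,Rw\rangle+\langle Sv,Sw\rangle. \tag{2.4}
$$

**Assumption 2.1.** The constants $\mu\le\sigma\le\ell\le L$ satisfy, for all $y$,

$$
\sigma S^2\preceq\nabla^2f(y),\qquad S\nabla^2f(y)S\preceq\ell I.
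$$

We use this assumption throughout. It always holds with $\sigma=\mu$ and $\ell=L$, and it passes to averaged Hessians. The first inequality is a form of the weak approximation property of multigrid theory [2, 6]. As Section 4 shows, $L/\sigma$ is bounded independently of the mesh for elliptic model problems, and $\ell/\mu$ is bounded for smoothing ones.

The classical two-grid estimate takes the following form.

**Lemma 2.2.** *If $R\nabla f(y)=0$, then $E(y)\le\|\nabla f(y)\|^2/(2\sigma)$, and a fine step from $y$ has $\alpha\ge(1-c_2)/\ell$.*

*Proof.* The gradient $r=\nabla f(y)$ satisfies $Sr=r$. Thus, for every $v$,

$$
f(y+v)\ge f(y)+\langle r,Sv\rangle+\tfrac\sigma2\|Sv\|^2\ge f(y)-\|r\|^2/(2\sigma).
$$

With an averaged Hessian $H$, condition (2.2) gives $(1-c_2)\|r\|^2\le\alpha\langle r,SHSr\rangle\le\alpha\ell\|r\|^2$. ∎

Consequently, alternating Galerkin corrections and fine steps, without any condition, halves the gap in $O(\ell/\sigma)$ iterations.

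## 3. Rate of Convergence

**Consecutive fine steps.** We first show that, for $\kappa^2<c_1$, the condition cannot fail for long unless the fine steps themselves make progress. The proof uses the difference between $f$ and its Moreau envelope as a Lyapunov function.

**Lemma 3.1.** *Let $\kappa^2<c_1$ and*

$$
\Gamma:=\frac{2c_1}{(c_1-\kappa^2)^2}\,\log\frac{e\sigma}{\mu}.
$$

*Suppose iterations $j,\dots,k-1$ are fine steps satisfying (2.1), and $\sigma\sum_{i=j}^{k-1}\alpha_i\ge\Gamma$. Then $E_k\le E_j/2$.*

**Coarse correction step.** For the geometric model, we require that $g$ reproduce the curvature of $f$ on the coarse space up to a constant factor.

**Assumption 3.2.** The function $g$ is $C^2$, and there are $B\succ0$ and $\gamma\ge1$ such that, for all $x,y$,

$$
\gamma^{-1}B\preceq\nabla^2g(x)\preceq B,\qquad \gamma^{-1}B\preceq R\nabla^2f(y)P\preceq B.
$$

**Lemma 3.3.** *Under Assumption 3.2, every geometric correction in Algorithm 1 satisfies*

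$$
E_{k+1}\le(1-\Lambda)E_k,\qquad \Lambda:=\frac{2c_1(1-c_2)\kappa^2}{5\gamma^2}\,\frac\sigma L.
$$

**Linear rate of convergence.** Together, the two lemmas give a rate that depends on $\mu$ only through a logarithm.

**Theorem 3.4 (Geometric model).** *Suppose Assumption 3.2 holds and $\kappa^2<c_1$. Algorithm 1 with geometric corrections satisfies*

$$
E_k\le(1-\Lambda)^{\lfloor k/T\rfloor}E_0,\qquad T=\Big\lceil\frac{\Gamma L}{(1-c_2)\sigma}\Big\rceil .
$$

*Proof.* The gap never increases. If a block of $T$ iterations contains a coarse correction, apply Lemma 3.3. Otherwise its step sizes sum to at least $T(1-c_2)/L\ge\Gamma/\sigma$. Lemma 3.1 then halves the gap, and $1/2\le1-\Lambda$. ∎

**Remark 1.** The theorem also holds for Armijo backtracking with reduction factor $\beta$, if the trial steps are at least $1/L$ for fine steps and at least $1$ for corrections. Replace $1-c_2$ by $\beta$. Indeed, (2.2) is used only to bound step sizes from below, and (2.1) holds for all steps up to $1/L$ and $1/\gamma$, respectively.

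**Long fine steps.** For smoothing operators, the largest curvature lies in the coarse space. The benefit of a correction is then that it permits long fine steps. This effect is governed by $c_2$.

**Lemma 3.5.** *Let $\kappa^2<(1-c_2)/2$ and*

$$
\zeta:=\frac{(1-c_2-2\kappa^2)^2}{4(1-c_2)}.
$$

*If iterations $k$ and $k+1$ are both fine steps, then $\alpha_k\ge\zeta/\ell$.*

**Theorem 3.6 (Galerkin model).** *Let $\kappa^2<(1-c_2)/2$. Algorithm 1 with Galerkin corrections satisfies*

$$
E_k\le(1-2c_1\zeta\mu/\ell)^{\lfloor k/3\rfloor}E_0 . \tag{3.1}
$$

*If also $\kappa^2<c_1$, then*

$$
E_k\le(1-2c_1\zeta\sigma/\ell)^{\lfloor k/T\rfloor}E_0,\qquad T=\Big\lceil\frac{\Gamma\ell}{\zeta\sigma}\Big\rceil+2. \tag{3.2}
$$

*Proof.* Call a fine step *long* if $\alpha_k\ge\zeta/\ell$. By (2.1), a long step lowers $f$ by at least $c_1\zeta\|r_k\|^2/\ell$. Unless the method stops, each correction is followed by a fine step, which is long by Lemma 2.2. With Lemma 3.5, any three consecutive iterations therefore contain a long step. Since $\|r_k\|^2\ge2\mu E_k$, we obtain (3.1).

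Now consider a block of $T$ iterations. If the first $T-1$ are fine steps, then the first $T-2$ are long, and Lemma 3.1 halves the gap. Otherwise the block contains a correction followed by a long step. At that step, $\|r_k\|^2\ge2\sigma E_k$ by Lemma 2.2. As $2c_1\zeta\le1/4$, both cases give (3.2). ∎

**Optimality of the rates.** Compared with alternation, (3.2) squares the ratio $\ell/\sigma$ and adds a logarithmic factor. Both losses occur for every $\kappa$, even when all subproblems are solved exactly.

**Theorem 3.7 (Lower bound).** *Fix $\kappa\in(0,1)$. For all sufficiently small $a>0$ and all $0<\eta\le a^2$, there are a quadratic on $\mathbb R^4$, a prolongation and a starting point with*

$$
L=\ell=1,\qquad\sigma=a/6,\qquad\mu=a\eta^2,
$$

*for which Algorithm 1 with exact line search and Galerkin corrections satisfies*

$$
E_k\ge\tfrac12\exp\Big(-\frac{Ca^2k}{\log(1/\eta)}\Big)E_0\qquad\text{for all }k.
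$$

*Here $C$ is an absolute constant. For $\varepsilon\le1/4$, reaching $E_k\le\varepsilon E_0$ thus takes $\Omega\big((\ell/\sigma)^2\log(\sigma/\mu)\log(1/\varepsilon)\big)$ iterations.*

**Remark 2.** Theorem 3.6 does not extend to all geometric models. Take $f(u,w)=\frac12(Lu^2+w^2)$, $P=e_1$ and $g(x)=Lx^2$, so that $\ell=\mu=1$ and $\gamma=2$. Let $c_2\ge1/2$ and $\kappa^2\le1/2$, and use unit coarse steps and exact fine steps. A correction halves $t=|Lu/w|$, and a fine step inverts it. Starting from $t=1$, we always have $t\ge\kappa/2$. Hence all fine steps have size $O(1/L)$, and $w$ decays at the rate $1-O(1/L)$.

## 4. Model Problems

**Setup.** Consider the unit cube in $\mathbb R^d$ with mesh width $h=1/(2N_1+2)$, $N_1\ge1$, and zero boundary values. Let $J$ average over the $2d$ neighbors of a grid point. Then $A_h=I-J$ is the discrete Laplacian scaled to unit diagonal. Its extreme eigenvalues are $\lambda_h=1-\cos\pi h$ and $2-\lambda_h$, with unit eigenvectors $u$ and $u'$.

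Let $R$ be the $d$-fold tensor product of

$$
(R_1v)_j=(v_{2j-1}+2v_{2j}+v_{2j+1})/\sqrt8,\qquad j=1,\dots,N_1.
$$

This is full weighting multiplied by $2^{d/2}$.

**Lemma 4.1.** *We have $\frac12A_h\preceq I-PR\preceq dA_h$. In particular, $1-d\lambda_h\le\|P\|^2\le1$.*

*Proof.* In one dimension, the inequalities $xz\le(2x+z)^2/8$ and $(x+z)^2\le2x^2+2z^2$ give

$$
\langle v,Jv\rangle=\sum_jv_{2j}(v_{2j-1}+v_{2j+1})\le\|R_1v\|^2\le\frac14\sum_{i=0}^{2N_1+1}(v_i+v_{i+1})^2=\frac12\langle v,(I+J)v\rangle.
$$

In $d$ dimensions, $PR=\prod_iQ_i$, where $Q_i$ applies $R_1^\top R_1$ in direction $i$. The $Q_i$ commute and lie between $0$ and $I$. Hence

$$
I-\sum_i(I-Q_i)\preceq PR\preceq\frac1d\sum_iQ_i,
$$

and the one-dimensional bounds finish the proof. ∎

**Sharp thresholds.** We take Hessians proportional to $A_h^s$. The case $s=1$ is the Poisson problem. The case $s=-1/2$ idealizes fully sampled planar tomography, whose normal operator is a multiple of $(-\Delta)^{-1/2}$ [14].

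**Theorem 4.2.** *Fix $0<c_1<1/2$, $c_1<c_2<1$ and $0<|s|\le1$. Let $f$ be a quadratic whose Hessian $A$ is a multiple of $A_h^s$, scaled so that its extreme eigenvalues satisfy $\mu+L=2$. Use Galerkin corrections, and put*

$$
\kappa_*^2=\begin{cases}c_1,&s>0,\\(1-c_2)/2,&s<0.\end{cases}
$$

*(i) If $\kappa<\kappa_*$, every run reaches $E_k\le\varepsilon E_0$ within $O(\log(1/h)\log(1/\varepsilon))$ iterations. For $s<0$, the factor $\log(1/h)$ can be dropped.*

*(ii) Let $\kappa>\kappa_*$, and let the line search return $\alpha=1$ whenever this is a Wolfe step. For small $h$, there is a nonempty open set of starting points from which no coarse correction is ever taken and*

$$
E_k\ge\tfrac12(1-\mu)^{2k}E_0,\qquad\mu=\Theta(h^{2|s|}).
$$

**Remark 3.** The inequalities on $\kappa$ in Theorems 3.4 and 3.6 must be strict. Let $A=\operatorname{diag}(\lambda,2-\lambda)$ with small $\lambda$, and let $P$ be $e_1$ or $e_2$. Unit steps preserve $p=\|Rr_k\|^2/\|r_k\|^2$ and multiply the gap by $(1-\lambda)^2$.

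For $P=e_1$, we have $\sigma=L$ and $1-m_k/2=p+(1-2p)\lambda/2$. By (2.3), unit steps are admissible for some $p<c_1$. For $P=e_2$, we have $\ell=\mu$, and the same expression equals $m_k/2$. Unit steps are then admissible for some $p<(1-c_2)/2$.

**Exact line search.** From now on, let

$$
f(y)=\tfrac12\langle y,A_hy\rangle-\langle b,y\rangle, \tag{4.1}
$$

and use Galerkin corrections. With exact line search and $\kappa<1/\sqrt2$, Theorem 3.4 gives $O(\log(1/h)\log(1/\varepsilon))$ iterations for all data. Above this value, the coarse model typically goes unused.

**Theorem 4.3.** *Let $\kappa>1/\sqrt2$, let $y_0=0$, and let $b$ have independent standard normal entries. With probability tending to one as $h\to0$, Algorithm 1 with exact line search never takes a coarse correction, and*

$$
E_k\ge\frac{\langle b,u\rangle^2}{2\lambda_h}(1-2\lambda_h)^{2k}\qquad\text{for all }k.
$$

**Backtracking line search.** Backtracking from a large trial step, with a small Armijo constant, tends to overshoot the minimizer on the search line. Such steps cannot make the gradient much smoother, however many are taken.

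**Lemma 4.4.** *Consider gradient descent on any strongly convex quadratic. If $\theta\in[3/2,2)$ and $\alpha_km_k\ge\theta$ for $0\le k<K$, then*

$$
m_K\ge(2-2/\theta)\,m_0 .
$$

**Theorem 4.5 (At most one coarse correction).** *For (4.1), let each fine step be the first of $\bar\alpha,\beta\bar\alpha,\beta^2\bar\alpha,\dots$ that satisfies (2.1), where $\beta<1$. Assume*

$$
\bar\alpha\ge3d,\qquad\beta(1-c_1)\ge\frac34,\qquad\kappa^2>1-\frac{\xi}{2d},\quad\text{where }\xi:=2-\frac1{\beta(1-c_1)}.
$$

*Then, for every $h$, $b$ and $y_0$, Algorithm 1 takes at most one coarse correction. Moreover, put $C_\kappa=2d/(1-\kappa^2)$. If $C_\kappa\lambda_h<1$, then almost every $y_0$ satisfies*

$$
\liminf_{k\to\infty}E_k^{1/k}\ge(1-C_\kappa\lambda_h)^2=1-O(h^2).
$$

The bounds on the number of corrections in [9, 20] grow like $\epsilon^{-2}$ as the tolerance $\epsilon$ tends to zero. Theorem 4.5 needs no such tolerance.

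**Remark 4.** For $d=2$, $c_1=10^{-4}$ and $\beta=0.8$, Theorem 4.5 applies to all $\kappa\ge0.902$. These line search constants appear in [20], together with $c_2=0.9$ and the value $0.47$ in the coarse correction condition.

In our normalization, that value is $\kappa=0.94$ if the condition is evaluated with full weighting, and $\kappa=0.235$ if it is evaluated with transposed bilinear interpolation. Both exceed the thresholds $\sqrt{c_1}=0.01$ and $\sqrt{(1-c_2)/2}\approx0.224$. This compares parameters only: the recursive, undersampled tomography experiments of [20] lie outside our model problems.

## 5. Conclusion

The coarse correction condition and the line search have to be chosen together. The Armijo constant decides whether the coarse model is guaranteed to remove small curvature, and the curvature constant does the same for large curvature. With Galerkin corrections, the choice

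$$
\kappa^2<\min\{c_1,(1-c_2)/2\}
$$

secures both effects, and neither term can be increased. Even then, the worst-case iteration count exceeds that of plain alternation. We have treated two levels, exact coarse solves and gradient steps on the fine grid. The corresponding thresholds for box constraints and quasi-Newton steps remain open.

## Appendix

Two of the proofs use Akaike's monotonicity of the variance. We include its short proof.

**Lemma A.1** ([1]). *For gradient descent with exact line search on a quadratic with Hessian $A\succ0$, put $V_k=\|(A-m_kI)r_k\|^2/\|r_k\|^2$. If $V_0>0$, then $V_{k+1}\ge V_k$ for all $k$.*

*Proof.* The unit vectors $w_k=r_k/\|r_k\|$ satisfy $(m_kI-A)w_k=\sqrt{V_k}\,w_{k+1}$ and $w_k\perp w_{k+1}$. Hence

$$
\sqrt{V_k}=-\langle w_{k+1},Aw_k\rangle=\langle(m_{k+1}I-A)w_{k+1},w_k\rangle\le\sqrt{V_{k+1}}.\qquad∎
$$

### Proof of Lemma 3.1

Put $\delta=(c_1-\kappa^2)/2$ and $\tau=1/(\delta\sigma)$. Define

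$$
f_\tau(y)=\min_z\Big\{f(z)+\frac{\|z-y\|^2}{2\tau}\Big\},\qquad\Phi=f-f_\tau .
$$

The Moreau envelope $f_\tau$ is convex and differentiable, and $w=\nabla f_\tau(y)$ satisfies $w=\nabla f(y-\tau w)$; see [11] or [4, Chapter 6].

We first compare $\Phi$ with $E$. For $z=y+t(y_*-y)$, strong convexity gives

$$
f(z)\le f(y)-tE(y)-\tfrac\mu2t(1-t)\|y-y_*\|^2.
$$

Choose $t=\tau\mu/(1+\tau\mu)$. The last term then cancels $\|z-y\|^2/(2\tau)$, so $\Phi\ge tE$. Since also $f_\tau\ge f(y_*)$,

$$
\Phi\le E\le(1+\delta\sigma/\mu)\,\Phi. \tag{A.1}
$$

Now let $y^+=y-\alpha r$ be a fine step, and put $Q=I+\tau\sigma S^2=I+S^2/\delta$. For $x\in[0,1]$, we have $\delta/(\delta+x)\le1-x+\delta$. Hence $Q^{-1}\preceq PR+\delta I$. Because (1.2) fails at $y$,

$$
\langle r,Q^{-1}r\rangle\le(\kappa^2+\delta)\|r\|^2=(c_1-\delta)\|r\|^2. \tag{A.2}
$$

For an averaged Hessian $H$, we have $r-w=\tau Hw$, and $I+\tau H\succeq Q$. Therefore

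$$
\langle r,w\rangle=\langle r,(I+\tau H)^{-1}r\rangle\le(c_1-\delta)\|r\|^2.
$$

Convexity of $f_\tau$ yields $f_\tau(y^+)\ge f_\tau(y)-\alpha(c_1-\delta)\|r\|^2$. Subtracting this from (2.1) gives

$$
\Phi(y^+)\le\Phi(y)-\alpha\delta\|r\|^2. \tag{A.3}
$$

On the other hand, for every $v$,

$$
f(y+v)+\frac{\|v\|^2}{2\tau}\ge f(y)+\langle r,v\rangle+\frac{\langle v,Qv\rangle}{2\tau}\ge f(y)-\frac\tau2\langle r,Q^{-1}r\rangle.
$$

By (A.2), this implies $\Phi(y)\le\tau c_1\|r\|^2/2$. Thus (A.3) gives

$$
\Phi(y^+)\le\exp(-2\delta^2\sigma\alpha/c_1)\,\Phi(y).
$$

Multiply over the fine steps and use (A.1). As $2\delta^2\Gamma/c_1=\log(e\sigma/\mu)$ and $\delta\le1/4$,

$$
E_k\le\Big(1+\frac{\delta\sigma}\mu\Big)\frac{\mu}{e\sigma}E_j\le\frac5{4e}E_j\le\frac12E_j.\qquad∎
$$

### Proof of Lemma 3.3

Write $y=y_k$ and $r=r_k$. Let $\hat y$ minimize $f$ on $y+\operatorname{ran}P$, and put $\hat r=\nabla f(\hat y)$ and $G=f(y)-f(\hat y)$.

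We first bound $E(y)$ by $G$. The function $x\mapsto f(y+Px)$ has an $L$-Lipschitz gradient. With (1.2), this gives

$$
2LG\ge\|Rr\|^2\ge\kappa^2\|r\|^2.
$$

Since $R\hat r=0$, the standard inequality [15, Theorem 2.1.5] yields

$$
G=f(y)-f(\hat y)-\langle\hat r,y-\hat y\rangle\ge\frac{\|r-\hat r\|^2}{2L}.
$$

Thus $\|\hat r\|\le(1+1/\kappa)\sqrt{2LG}$. By Lemma 2.2 at $\hat y$,

$$
E(y)=G+E(\hat y)\le G+\Big(1+\frac1\kappa\Big)^2\frac L\sigma G\le\frac{5L}{\kappa^2\sigma}G. \tag{A.4}
$$

Next we show that the correction gains a fixed fraction of $G$. Put $v=x_k^+-x_k$. From $\nabla\psi_k(x_k^+)=0$, we get $Mv=-Rr$ for an averaged Hessian $M$ of $g$. Hence

$$
D:=-\langle r,Pv\rangle=\langle v,Mv\rangle=\langle Rr,M^{-1}Rr\rangle.
$$

Assumption 3.2 gives

$$
\langle v,Bv\rangle\le\gamma D,\qquad G\le\tfrac\gamma2\langle Rr,B^{-1}Rr\rangle\le\tfrac\gamma2D.
$$

The second derivative of $\alpha\mapsto f(y+\alpha Pv)$ is therefore at most $\gamma D$. Condition (2.2) forces $\alpha\ge(1-c_2)/\gamma$. By (2.1), the decrease is at least

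$$
c_1\alpha D\ge2c_1(1-c_2)G/\gamma^2.
$$

Combining this with (A.4) proves the lemma. ∎

### Proof of Lemma 3.5

Put $r=r_k/\|r_k\|$ and $r^+=r_{k+1}/\|r_k\|$. Then $w:=r-r^+=\alpha_kHr$ for an averaged Hessian $H$. By (2.2), $\omega:=\langle w,r\rangle\ge1-c_2$. Since $\|SH^{1/2}\|^2\le\ell$,

$$
x:=\|Sw\|\le\sqrt{\alpha_k\ell\omega}.
$$

Let $t^2=\kappa^2/(1-\kappa^2)<1$ and $\varrho=\|Sr\|$. Condition (1.2) fails at both iterates, so (2.4) gives

$$
1-\kappa^2\le\varrho^2\le1,\qquad\|Rr\|\le t\varrho,\qquad\|Rr^+\|\le t\|Sr^+\|\le t(\varrho+x).
$$

Using (2.4) again,

$$
1-\omega=\langle r,r^+\rangle\ge\varrho^2-\varrho x-t^2\varrho(\varrho+x)\ge1-2\kappa^2-2x.
$$

Hence $\alpha_k\ell\ge(\omega-2\kappa^2)^2/(4\omega)$. The right side increases with $\omega$ for $\omega>2\kappa^2$, so it is at least $\zeta$. ∎

### Proof of Theorem 3.7

Take $f(y)=\frac12\langle y,Ay\rangle$ with

$$
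A=\operatorname{diag}(a\eta^2,a,\tfrac12,1),\qquad p=(1,\eta,\eta,\eta)^\top,\qquad P=p/\|p\|.
$$

Superscripts denote coordinates. All estimates hold once $a$ is small in terms of $\kappa$. Assumption 2.1 holds with $\sigma=a/6$, because

$$
\|Sv\|^2\le\|v-v^{(1)}p\|^2\le6\eta^2(v^{(1)})^2+2\sum_{i\ge2}(v^{(i)})^2\le\frac6a\langle v,Av\rangle.
$$

*One coarse correction.* Suppose (1.2) holds at a gradient $r$, and put $q=\langle p,r\rangle$. Then $|q|\ge\kappa\|r\|$ and $|q-r^{(1)}|\le\sqrt3\eta\|r\|\le|q|/2$. Hence

$$
|r^{(1)}|\ge|q|/2\ge\kappa\|r\|/2. \tag{A.5}
$$

The gradient after the correction is

$$
r^+=r-t\,(a\eta,a,\tfrac12,1)^\top,\qquad t=\frac q{\eta(2a+3/2)},\qquad|t|\ge\frac{\kappa\|r\|}{2\eta}.
$$

By (A.5), the first coordinate changes by at most $2a|r^{(1)}|$. Since $a\ge\sqrt\eta$, the new second coordinate has modulus at least $\kappa\|r\|/(4\sqrt\eta)$. Thus

$$
|r^{+(1)}|\ge(1-2a)|r^{(1)}|,\qquad\frac{|r^{+(2)}|}{|r^{+(1)}|}\ge\frac\kappa{8\sqrt\eta}. \tag{A.6}
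$$

*The following fine steps.* As $a\to0$, the vector $-r^+/t$ tends uniformly to $(0,0,\frac12,1)^\top$, whose variance in the sense of Lemma A.1 is $1/25$. By that lemma, $V_k\ge1/30$ until the next correction. Since $A^2\preceq A$, we have $m_k\ge V_k$, so $\alpha_k\le30$.

Each fine step therefore multiplies $r^{(1)}$ by a factor in $[1-30\mu,1]$, and $r^{(2)}$ by a factor of at least $1-30a\ge e^{-60a}$. By (A.5), the next correction requires $|r^{(2)}|/|r^{(1)}|\le2/\kappa$. In view of (A.6), the number of intervening fine steps is at least

$$
\frac1{60a}\log\frac{\kappa^2}{16\sqrt\eta}\ge\frac{\log(1/\eta)}{240a}=:T.
$$

*The whole run.* Start from $r_0=e_1$, where (1.2) holds. At most $1+k/T$ of the first $k$ iterations are corrections. Since $E_k/E_0\ge(r_k^{(1)})^2$,

$$
\frac{E_k}{E_0}\ge(1-2a)^{2+2k/T}(1-30\mu)^{2k}\ge\frac12\exp\Big(-k\Big(\frac{8a}T+120\mu\Big)\Big).
$$

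Finally, $\mu\le a^3\eta\le a^2/\log(1/\eta)$. The claim follows with $C=2040$. ∎

### Proof of Theorem 4.2

(i) The ratios in Section 3 are invariant under scaling of $f$, so we compute them for $A_h^s$.

For $s>0$, we have $L\le2$, and Lemma 4.1 gives $A_h^s\succeq A_h/2\succeq S^2/(2d)$. Thus we may take $L/\sigma\le4d$, and $\log(\sigma/\mu)=O(\log(1/h))$. Apply Theorem 3.4 with $g=f\circ P$ and $\gamma=1$.

For $s<0$, we have $\mu\ge1/2$ and $A_h^s\preceq2A_h^{-1}$. By Lemma 4.1,

$$
\|SA_h^{-1}S\|=\|A_h^{-1/2}S^2A_h^{-1/2}\|\le d.
$$

Thus we may take $\ell/\mu\le4d$, and (3.1) applies.

(ii) Fix $p$ with $\kappa_*^2<p<\min\{\kappa^2,1/2\}$, and let $r_0=\sqrt p\,u+\sqrt{1-p}\,u'+v$. The matrix $I-A$ has norm $1-\mu$, and its eigenvalues on $u,u'$ are $\pm(1-\mu)$. Unit gradient steps therefore give

$$
(1-\mu)^{-k}r_k=\pm\sqrt p\,u\pm\sqrt{1-p}\,u'+v_k,\qquad\|v_k\|\le\|v\|. \tag{A.7}
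$$

First let $v=0$. By Lemma 4.1,

$$
\frac{\|Rr_k\|^2}{\|r_k\|^2}\le p+\frac{(1-2p)\lambda_h}2<\kappa^2
$$

for small $h$ and all $k$. The quotient $m_k$ does not depend on $k$. As $h\to0$, it tends to $2(1-p)$ if $s>0$, and to $2p$ if $s<0$. In either case, the limit lies strictly between $1-c_2$ and $2(1-c_1)$.

Hence (1.2) always fails, unit steps are always accepted, and $E_k=(1-\mu)^{2k}E_0$. By (A.7), the strict inequalities persist for all $k$ simultaneously when $v$ is small. The bound on $E_k$ then holds with the factor $1/2$. ∎

### Proof of Theorem 4.3

Run gradient descent with exact line search and no corrections. We show that, with high probability, it never satisfies (1.2).

Let $\nu_k$ be the probability measure that assigns to each eigenvalue of $J$ the squared norm of the corresponding component of $r_k/\|r_k\|$. It is supported in $[-1,1]$, with mean $t_k=1-m_k$ and variance $V_k$. We have

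$$
d\nu_{k+1}(x)=\frac{(x-t_k)^2}{V_k}\,d\nu_k(x),\qquad t_k^2+V_k\le1,\qquad\frac{\|Rr_k\|^2}{\|r_k\|^2}\le\frac{1+t_k}2, \tag{A.8}
$$

where the last inequality is Lemma 4.1.

For fixed $j\ge0$, the variable $\langle b,J^jb\rangle/n$ has mean $\operatorname{tr}(J^j)/n$ and variance at most $2/n$. The eigenvalues of $J$ are $d^{-1}\sum_i\cos(\pi hk_i)$, with $1\le k_i<1/h$. Hence the moments of $\nu_0$ converge in probability to those of the law $\nu$ of $d^{-1}\sum_i\cos(\pi U_i)$, where the $U_i$ are independent and uniform on $[0,1]$. This law is symmetric and has support $[-1,1]$.

By induction using (A.8), for each fixed $k$ the moments of $\nu_k$ converge in probability to those of the normalized measure $x^{2k}d\nu$. In particular,

$$
t_k\to0,\qquad V_k\to\bar V_k:=\frac{\int x^{2k+2}d\nu}{\int x^{2k}d\nu}.
$$

Since $\pm1\in\operatorname{supp}\nu$, we have $\bar V_k\to1$ as $k\to\infty$.

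Put $\eta=\min\{2\kappa^2-1,1/2\}$, and fix $K$ with $\bar V_K>1-\eta^2$. With probability tending to one, $|t_k|<\eta$ for $k\le K$, and $V_K>1-\eta^2$. On this event, Lemma A.1 gives

$$
t_k^2\le1-V_k\le1-V_K<\eta^2\qquad\text{for all }k\ge K.
$$

By (A.8), condition (1.2) then fails at every iterate. Moreover, $\alpha_k=1/(1-t_k)\le2$, so $|\langle r_k,u\rangle|\ge(1-2\lambda_h)^k|\langle b,u\rangle|$. The claim follows from $E_k\ge\langle r_k,u\rangle^2/(2\lambda_h)$. ∎

### Proof of Lemma 4.4

Restart at an index that maximizes $m_k$ over $0\le k\le K$, and rescale the Hessian $A$. It then suffices to treat the case $m_k\le m_0=1$. Put $\xi=2-2/\theta$ and $z_k=1/\alpha_k$. Since $3/2\le\theta<2$,

$$
z_k\le m_k/\theta\le1/\theta\le\xi<1.
$$

Let $\nu_k$ now be the spectral measure of $A$ with respect to $r_k/\|r_k\|$. Its mean is $m_k$, and $d\nu_{k+1}$ is proportional to $(\lambda-z_k)^2d\nu_k$.

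Let $U_k$ be the mean of $\nu_k$ conditioned on $(\xi,\infty)$. Initially this interval has positive mass, and $U_0\ge m_0=1$. On it, the weight $(\lambda-z_k)^2$ is positive and increasing. Chebyshev's inequality [12], which states that two increasing functions have nonnegative covariance, gives $U_{k+1}\ge U_k$. Hence $U_k\ge1$ throughout.

We prove $m_k\ge\xi$ by induction. Write $z=z_k$.

*Case $z\le1/2$.* Put $\phi(\lambda)=(\lambda-\xi)(\lambda-z)^2$. On $[0,\xi]$, we have $|\lambda-z|\le1-z$, so $\phi(\lambda)\ge(1-z)^2(\lambda-\xi)$. On $(\xi,\infty)$, the function $\phi$ is convex. Jensen's inequality and $U_k\ge1$ give

$$
\int_{(\xi,\infty)}\phi\,d\nu_k\ge\nu_k((\xi,\infty))\,\phi(U_k)\ge(1-z)^2\int_{(\xi,\infty)}(\lambda-\xi)\,d\nu_k.
$$

Adding the two parts, we obtain $\int\phi\,d\nu_k\ge(1-z)^2(m_k-\xi)\ge0$. This means $m_{k+1}\ge\xi$.

*Case $z>1/2$.* Since $2-\xi=2/\theta$, we have the identity

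$$
(\lambda-2\xi z)(\lambda-z)^2=\lambda\big(\lambda-(1+\xi)z\big)^2+2\xi z^2\Big(\frac\lambda\theta-z\Big).
$$

Its integral against $\nu_k$ is nonnegative, because $m_k\ge\theta z$. Hence $m_{k+1}\ge2\xi z\ge\xi$. ∎

### Proof of Theorem 4.5

Put $\theta=2\beta(1-c_1)\in[3/2,2)$, so that $\xi=2-2/\theta\ge2/3$. Suppose iteration $j-1$ is a correction and $r_j\ne0$. Then $Rr_j=0$, and Lemma 4.1 gives $m_j\ge1/d$.

Assume $m_i\ge\xi/d$ for $j\le i<K$. For these $i$, Lemma 4.1 yields

$$
\|Rr_i\|^2\le\Big(1-\frac\xi{2d}\Big)\|r_i\|^2<\kappa^2\|r_i\|^2,
$$

so iteration $i$ is a fine step. Its first trial is rejected, since $\bar\alpha m_i\ge3\xi\ge2$. In particular, $\alpha_i/\beta$ was tried and rejected, which gives $\alpha_im_i>\theta$.

Lemma 4.4 now shows that $m_K\ge\xi m_j\ge\xi/d$. By induction, no further correction occurs.

It remains to prove the rate. At any fine step, Lemma 4.1 gives $m_k\ge(1-\kappa^2)/d$, so $\alpha_k\le C_\kappa$. The step multiplies $\langle r_k,u\rangle$ by a factor of at least $1-C_\kappa\lambda_h>0$. Since $E_k\ge\langle r_k,u\rangle^2/(2\lambda_h)$, it suffices to show that, for almost every $r_0$, this component is nonzero initially and after the possible correction.

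A correction multiplies the gradient by $W=I-A_hP(RA_hP)^{-1}R$. Let $\Pi$ be the orthogonal projector onto $\operatorname{ran}(A_h^{1/2}P)$. Then

$$
\langle u,Wu\rangle=1-\|\Pi u\|^2>0,
$$

because the eigenvector $u$ is not in $\operatorname{ran}P$. Indeed, along each grid line, vectors in $\operatorname{ran}P$ satisfy $v_1=v_2/2$, whereas $\sin\pi h\ne\frac12\sin2\pi h$.

There are countably many finite sequences of backtracking steps $\alpha_i\le C_\kappa$. For each, the linear functional

$$
r_0\mapsto\Big\langle u,\,W\prod_i(I-\alpha_iA_h)\,r_0\Big\rangle
$$

is nonzero at $r_0=u$. The exceptional starting points therefore lie in a countable union of hyperplanes, which has measure zero. ∎
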